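# HOW MANY DISTANCE-TO-MEASURE SIGNATURES DOES IT TAKE TO RECOGNISE THE UNIFORM MEASURE?

Claude

*Autonomous unpublished manuscript*

The uniform measure of a compact homogeneous space is determined by the continuum of its distance-to-measure signatures, but a test of uniformity computes only finitely many of them. We ask how many are needed. On a compact connected homogeneous Riemannian manifold, one is never enough: for every mass parameter, some finitely supported measure has exactly the signature of the uniform measure. Among measures with full support, any single signature is enough on spheres and projective spaces. The same holds on compact flat and hyperbolic manifolds, provided the balls involved have radius at most the injectivity radius. On the circle, finitely many signatures are enough among all measures, but the arithmetic of the parameters matters. The regular grid $\{1/J,2/J,\dots,1\}$ determines the uniform measure for all large $J$, whereas the grid of midpoints never does. The proof for regular grids uses Roth's theorem on arithmetic progressions. We deduce consistency and inconsistency results for tests of uniformity.

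## 1. Introduction.

1.1. *Recognising a uniform measure from distances.* A classical theorem of Christensen (1970) states that a compact metric space carries at most one probability measure whose value on a ball depends only on the radius. Brécheteau (2025) built tests of uniformity on this principle. They use the distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot (2011), which averages the squared distances from a point to its nearest neighbours, up to a proportion $h$ of the mass. The distribution of the DTM at a sample point is the *signature* with parameter $h$.

Such a test is useful against an alternative only if the signatures it computes are able to tell the alternative from the uniform measure. Brécheteau (2025, Proposition 2.3) shows that the signatures for a whole interval of parameters $[0,H]$ always can. For a fixed parameter, her Theorem 3.1 gives consistency against all i.i.d. alternatives under the assumption that $h$ belongs to the set $\mathscr H(\mathscr X)$ of parameters that characterise the uniform measure on their own. That theorem does not say whether such parameters exist. Her simulations aggregate the tests over a finite grid, which raises the same question for finite sets of parameters.

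The other results that we know of let the parameter depend on the alternative, or use a continuum of scales. Brécheteau (2019) separates a Hölder density on a Euclidean domain from the uniform one, for parameters in ranges that depend on the density. Mémoli and Needham (2022) characterise spheres, within certain classes of manifolds, by their whole distribution of distances.

The linear analogue of our question is well understood. By the "freak theorem" of Ungar (1954), see also Schneider (1969), the masses of all spherical caps of one radius determine the uniform measure, except for a countable dense set of radii. Berenstein and Zalcman (1980) treat rank-one symmetric spaces. Signatures differ from this model in two ways. They are nonlinear in the measure, and they only look at balls centred on its support. We will see that the first feature removes the exceptional radii, while the second creates counterexamples at every radius.

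1.2. *Signatures on Riemannian manifolds.* Throughout, $(\mathscr X,\mathrm d)$ is a compact connected Riemannian manifold without boundary, of positive dimension, with its geodesic distance. Its diameter is $\mathscr D$ and its normalised volume is $\mu_0$. The set $\mathscr P(\mathscr X)$ of Borel probability measures is compact for weak convergence, which is metrised by the Wasserstein distances $\mathcal W_p$. Open and closed balls are written $\mathrm B(x,s)$ and $\overline{\mathrm B}(x,s)$. For $h\in(0,1]$, the DTM and the signature of $\mu\in\mathscr P(\mathscr X)$ are defined by

$$\mathrm d^2_{\mu,h}(x)=\frac1h\int_0^h\delta^2_{\mu,l}(x)\,\mathrm dl,\qquad s_h(\mu)=(\mathrm d_{\mu,h})_\#\mu,$$

where $\delta_{\mu,l}(x)=\inf\{s>0:\mu(\overline{\mathrm B}(x,s))>l\}$.

We call $h$ *admissible* if there is a radius $r_h\in(0,\mathscr D]$ such that $\mu_0(\mathrm B(x,s))$ does not depend on $x$ for $s\le r_h$, and equals $h$ for $s=r_h$. Then $\mathrm d_{\mu_0,h}$ is a constant $\mathrm d_h>0$, and $s_h(\mu_0)$ is the Dirac mass at $\mathrm d_h$. If the isometries of $\mathscr X$ act transitively, every $h\in(0,1]$ is admissible. On the Bolza surface, every small enough $h$ is admissible.

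DEFINITION 1.1. *Let $H$ be a set of admissible parameters. An impostor for $H$ is a measure $\mu\neq\mu_0$ in $\mathscr P(\mathscr X)$ such that $s_h(\mu)=s_h(\mu_0)$ for every $h\in H$. The set $H$ is determining if it has no impostor.*

Thus $h\in\mathscr H(\mathscr X)$ means that $\{h\}$ is determining.

1.3. *Contributions and organisation of the paper.* We prove three main results.

- Every admissible parameter has a finitely supported impostor (Theorem 2.1). In particular, $\mathscr H(\mathscr X)$ is empty for spheres, flat tori and Grassmannians.
- On flat and locally rank-one symmetric manifolds, no impostor has full support, as long as $r_h$ does not exceed the injectivity radius (Theorem 2.2). There is no exceptional parameter.
- On the circle, every sufficiently fine regular grid is determining (Theorem 2.3). No midpoint grid is (Proposition 2.1).

The least number of signatures that recognise the uniform measure on the circle is therefore finite and at least two. We do not compute it, and we do not know whether it is finite in higher dimension.

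These results are stated in Section 2. Section 3 draws their consequences for tests, and Section 4 lists the remaining questions. All proofs are in the Appendix.

## 2. Discrimination by finitely many signatures.

2.1. *A variational formula.* We set

$$F_h(\mu,x)=h\,\mathrm d^2_{\mu,h}(x),\qquad c_h=h\,\mathrm d_h^2,\qquad K_s(x,y)=(s^2-\mathrm d^2(x,y))_+,$$

and $K_s\mu(x)=\int K_s(x,y)\,\mathrm d\mu(y)$. The next lemma is the formula of Rockafellar and Uryasev (2000) for integrated quantiles, applied to squared distances.

LEMMA 2.1. *For $h\in(0,1]$, $\mu\in\mathscr P(\mathscr X)$ and $x\in\mathscr X$,*

$$F_h(\mu,x)=\max_{0\le s\le\mathscr D}\{hs^2-K_s\mu(x)\}.\tag{2.1}$$

*A radius $s$ is a maximiser if and only if $\mu(\mathrm B(x,s))\le h\le\mu(\overline{\mathrm B}(x,s))$.*

The proof is in Section A.1. It follows that $F_h(\mu,x)$ is jointly continuous in $(h,\mu,x)$. Hence, for admissible $h$,

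$$s_h(\mu)=s_h(\mu_0)\iff F_h(\mu,\cdot)=c_h\text{ on }\mathrm{Supp}(\mu).\tag{2.2}$$

For $\mu_0$, the unique maximiser is $r_h$, at every point. In particular $K_{r_h}\mu_0$ is the positive constant

$$e_h=hr_h^2-c_h .$$

2.2. *A single signature.*

THEOREM 2.1. *For every admissible $h$, there is a finitely supported $\mu\in\mathscr P(\mathscr X)$ with $s_h(\mu)=s_h(\mu_0)$. In particular, if the isometries of $\mathscr X$ act transitively, no $h\in(0,1]$ belongs to $\mathscr H(\mathscr X)$.*

The proof is in Section A.2. On these spaces, the assumption of Brécheteau (2025, (3.19)) is therefore never satisfied. The picture is reversed for measures with full support.

THEOREM 2.2. *Assume that the universal cover of $\mathscr X$ is a Euclidean space or a rank-one symmetric space. Let $h$ be the $\mu_0$-mass of a ball whose radius is positive and at most the injectivity radius of $\mathscr X$. Then, for $\mu\in\mathscr P(\mathscr X)$,*

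$$\sup_{x\in\mathscr X}\mathrm d_{\mu,h}(x)\le\mathrm d_h\implies\mu=\mu_0 .$$

*In particular, $\mu_0$ is the only measure with full support whose signature is $s_h(\mu_0)$.*

The proof is in Section A.3. On spheres and on real, complex, quaternionic and octonionic projective spaces, the injectivity radius is the diameter, so every $h\in(0,1]$ is covered. The theorem also applies to flat tori and to the Bolza surface.

Some restriction on $h$ is necessary. On $\mathbb R^2/\mathbb Z^2$, the function $\mathrm d_{\mu,1}$ depends only on the two marginals of $\mu$. The density $1+\frac12\cos(2\pi x_1)\cos(2\pi x_2)$ is thus an impostor for $h=1$.

2.3. *Several signatures on the circle.* We normalise the circle as $\mathbb S^1=\mathbb R/\mathbb Z$. Brécheteau (2025, Section 4.3) noticed four-point measures with the uniform signature for $h=1/2$. Her example belongs to a family that deceives arbitrarily many signatures at once.

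PROPOSITION 2.1. *Let $M\ge1$ be an integer and $b=1/\sqrt6$. The uniform measure on the $2M$ points $k/M$ and $(k+b)/M$, $0\le k<M$, is an impostor for*

$$\{h\in(0,1]:Mh\text{ is an odd integer}\}.$$

The proof is in Section A.4. For instance, twenty points suffice to deceive $\{0.1,0.3,0.5,0.7,0.9\}$. Taking $M=2J$ shows that the midpoint grid $\{(j-\frac12)/J:1\le j\le J\}$ is never determining. Moreover, an arbitrarily small perturbation makes any finite set of parameters non-determining. Finite determining sets nevertheless exist.

THEOREM 2.3. *There is an integer $J_0$ such that, for every $J\ge J_0$ and every $\mu\in\mathscr P(\mathbb S^1)$,*

$$\big(\forall j\in\{1,\dots,J\},\ s_{j/J}(\mu)=s_{j/J}(\mu_0)\big)\iff\mu=\mu_0 .$$

The proof is in Sections A.5 and A.6. Compactness shows only that an impostor for a fine grid is close to $\mu_0$, which is also true for midpoint grids. The difficulty is to exclude oscillations at arbitrarily small scales. We compare the fine structure of $\mu$ near $2J$ equally spaced points. Roth's theorem provides three of these points, in arithmetic progression, near which the structure is almost the same. The signature whose radius is the common difference then imposes a sign condition, and this condition rules out the oscillation.

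## 3. Statistical tests for uniformity.

3.1. *Definition of the tests.* Let $\hat{\boldsymbol\mu}_n$ be the empirical measure of an i.i.d. $n$-sample from $\mu$. The two statistics of Brécheteau (2025) are

$$\mathbf T^{\rm hom}_{n,h}=\mathcal W_1(s_h(\hat{\boldsymbol\mu}_n),s_h(\mu_0)),\qquad \mathbf T^{\rm iid}_{n,h}=\mathcal W_2(s_h(\hat{\boldsymbol\mu}_n),\bar s_{n,h}),$$

where $\bar s_{n,h}$ is the Wasserstein barycenter of $s_h(\hat{\boldsymbol\mu}_n)$ under $\mu_0$. Fix $\alpha\in(0,1)$ and a finite set $H$ of admissible parameters. The test $\phi^{\rm hom}_{n,H}$ rejects uniformity if, for some $h\in H$, the statistic $\mathbf T^{\rm hom}_{n,h}$ exceeds its $(1-\alpha/|H|)$-quantile under $\mu_0$. The test $\phi^{\rm iid}_{n,H}$ is defined likewise. Both have level $\alpha$.

3.2. *Consistency and inconsistency.*

COROLLARY 3.1. *Let $c>0$. For both tests, the power tends to $1$ in the following cases.*

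1. *On $\mathbb S^1$, with $H=\{1/J,\dots,1\}$ and $J\ge J_0$, uniformly over $\{\mu:\mathcal W_2(\mu,\mu_0)\ge c\}$.*
2. *Under the assumptions of Theorem 2.2, with $H=\{h\}$, for every $\mu\ne\mu_0$ with full support.*
3. *Under the same assumptions, uniformly over $\{\mu:\mathcal W_2(\mu,\mu_0)\ge c\}$, if each observation is first replaced by a fresh draw from $\mu_0$, independently and with a fixed probability $\eta\in(0,1)$.*

The replacement in the third item preserves the level. The next result shows that, without it, impostors do escape the homogeneity test.

PROPOSITION 3.1. *If $\mu$ is a finitely supported impostor for $H$, then*

$$\limsup_{n\to\infty}\mathbb P_\mu(\phi^{\rm hom}_{n,H}=1)<1 .$$

*Such a measure exists whenever $H$ is a singleton, and for every midpoint grid on $\mathbb S^1$.*

Both results are proved in Section A.7.

## 4. Conclusions and Perspectives.

A single signature never recognises the uniform measure of a homogeneous Riemannian manifold. In the setting of Theorem 2.2, the failure is due entirely to holes in the support. On the circle, a suitable finite grid repairs it.

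Three questions remain. First, our proof gives no usable value of $J_0$, and we do not know whether the grid $\{0.1,0.2,\dots,1\}$ is determining on $\mathbb S^1$. Second, we do not know whether $\mathbb S^2$ has a finite determining set. Our argument uses the fact that a ball of the circle has only two boundary points. Third, Proposition 3.1 does not cover $\phi^{\rm iid}_{n,H}$, which might detect an impostor through the fluctuations of its empirical signature.

## Appendix A. Proofs.

A.1. *Proof of Lemma 2.1.* The function $q(l)=\delta^2_{\mu,l}(x)$ is the quantile function of $\mathrm d^2(x,\cdot)$ under $\mu$. Hence

$$F_h(\mu,x)-hs^2+K_s\mu(x)=\int_0^h(q-s^2)_++\int_h^1(s^2-q)_+\ \ge0 .$$

The first integral vanishes if and only if $\mu(\overline{\mathrm B}(x,s))\ge h$. The second vanishes if and only if $\mu(\mathrm B(x,s))\le h$. Some $s\in[0,\mathscr D]$ satisfies both conditions. ∎

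A.2. *Proof of Theorem 2.1.* Write $r=r_h$ and $K=K_r$. We also regard $K$ as a compact self-adjoint operator on $L^2(\mu_0)$.

LEMMA A.1. *There are $\tau>0$ and a continuous function $\psi$ such that $K\psi=-\tau\psi$, $\int\psi\,\mathrm d\mu_0=0$ and $\int\psi^2\,\mathrm d\mu_0=1$.*

Schoenberg's theorem has been used in a similar way by Feragen, Lauze and Hauberg (2015). For distance energies on flat tori, see also Zhou (2026).

*Proof.* Suppose that $K$ is a nonnegative operator. By continuity, the kernel $K=r^2-\min(\mathrm d,r)^2$ is then positive semidefinite. By Schoenberg (1938), there is a map $\Phi$ from $\mathscr X$ to a Hilbert space with $\|\Phi(x)-\Phi(y)\|=\min(\mathrm d(x,y),r)$.

Let $\gamma:\mathbb R\to\mathscr X$ be a unit-speed geodesic. Then $\Phi\circ\gamma$ is locally isometric, hence locally affine, hence affine with unit speed. This is impossible, since $\Phi$ is bounded.

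So $K$ has a negative eigenvalue $-\tau$. A normalised eigenfunction $\psi=-K\psi/\tau$ is continuous. It is orthogonal to the constants, whose eigenvalue is $e_h>0$. ∎

*Step 1: a finite set on which the DTM is too large.* Let $E(\nu)=\int K\nu\,\mathrm d\nu$. For small $\eta>0$, the probability measure $(1+\eta\psi)\mu_0$ has energy $e_h-\eta^2\tau<e_h$. By weak approximation, some finitely supported probability measure also has energy less than $e_h$. Minimise $E$ over the probability measures carried by its support. Let $\nu$ be a minimiser, with support $\{p_1,\dots,p_m\}$. The first-order condition gives $K\nu(p_i)=E(\nu)<e_h$ for all $i$.

If a probability measure $\mu$ is carried by $\{p_1,\dots,p_m\}$, then (2.1) and the symmetry of $K$ give

$$\max_iF_h(\mu,p_i)\ge\int(hr^2-K\mu)\,\mathrm d\nu=hr^2-E(\nu)>c_h.\tag{A.1}$$

*Step 2: contraction to a point.* Choose continuous paths $p_i(t)$, $t\in[0,1]$, with a common starting point and with $p_i(1)=p_i$. For $w$ in the probability simplex $\Delta$ of $\mathbb R^m$, set

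$$\mu_{w,t}=\sum_iw_i\delta_{p_i(t)},\qquad f_i(w,t)=F_h(\mu_{w,t},p_i(t)),\qquad f^*=\max_if_i .$$

We argue as for the existence of equilibria in Nash (1951). Let $\Pi$ be the Euclidean projection onto $\Delta\times[0,1]$. By Brouwer's theorem, the map $(w,t)\mapsto\Pi(w+f,\ t+c_h-f^*)$ has a fixed point $(w,t)$. At this point,

$$\langle f,w'-w\rangle\le0\quad\text{and}\quad(c_h-f^*)(t'-t)\le0\qquad\text{for all }w'\in\Delta,\ t'\in[0,1].$$

The first inequality says that $f_i=f^*$ whenever $w_i>0$. If $f^*<c_h$, the second forces $t=1$, which contradicts (A.1). If $f^*>c_h$, it forces $t=0$, where $\mu_{w,t}$ is a Dirac mass and $f^*=0$. Therefore $f^*=c_h$, and $\mu_{w,t}$ satisfies (2.2). ∎

A.3. *Proof of Theorem 2.2.* Write $r=r_h$ and assume that $F_h(\mu,\cdot)\le c_h$. By (2.1), $K_r\mu\ge e_h$ everywhere. The $\mu_0$-mean of $K_r\mu$ is $e_h$, so $K_r\mu\equiv e_h$. Thus $r$ is a maximiser in (2.1) at every point, and $\mu(\mathrm B(x,r))\le h$ for every $x$. The $\mu_0$-mean of this last function is $h$. We have obtained

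$$K_r\mu\equiv e_h,\qquad\mu(\mathrm B(x,r))=h\quad\text{for $\mu_0$-almost every }x.\tag{A.2}$$

We use standard facts on two-point homogeneous spaces (Helgason, 1984). Let $\omega(t)$ be the area of a sphere of radius $t$ in the universal cover. Let $f$ be an eigenfunction of the Laplacian of $\mathscr X$, with eigenvalue $-\lambda<0$. Its mean over the sphere of centre $y$ and radius $t<r$ is $\varphi(t)f(y)$, where

$$(\omega\varphi')'=-\lambda\omega\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=0 .$$

Integrating both identities of (A.2) against $f\mu_0$ gives $I_0\int f\,\mathrm d\mu=I_1\int f\,\mathrm d\mu=0$, where

$$I_0=\int_0^r\varphi\,\omega\,\mathrm dt,\qquad I_1=\int_0^r(r^2-t^2)\,\varphi\,\omega\,\mathrm dt .$$

We show that $I_0=0$ implies $I_1\ne0$. Then $\mu$ annihilates every nonconstant eigenfunction, so $\mu=\mu_0$. The last assertion of the theorem follows from (2.2). From now on, assume that $I_0=0$.

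***Noncompact universal cover.*** Up to scaling, $\omega(t)$ is $t^{m_1}$ or $\sinh^{m_1}(t)\sinh^{m_2}(2t)$, with $m_1,m_2\ge0$. We use an argument of Sonin type (see Szegő, 1975, Section 7.31). The function $y=-\omega\varphi'$ satisfies

$$y''=\frac{\omega'}{\omega}y'-\lambda y,\qquad y(r)=\lambda I_0=0,\qquad\lambda I_1=2\int_0^rty\,\mathrm dt .$$

Let $0=t_0<t_1<\dots<t_m=r$ be its zeros in $[0,r]$. The positive ones are simple. Put $\rho_k=t_k|y'(t_k)|$. Since $(y'^2+\lambda y^2)'=2(\omega'/\omega)y'^2\ge0$, the sequence $(\rho_k)$ is strictly increasing.

Multiply the differential equation by $t$ and integrate by parts. With $\kappa(t)=t^{-1}(t\omega'/\omega)'$, this gives

$$\int_{t_{k-1}}^{t_k}(\lambda+\kappa)\,t|y|\,\mathrm dt=\rho_{k-1}+\rho_k .$$

The function $\kappa$ is nonnegative and nonincreasing. Indeed, it vanishes in the flat case, and in the other case we use

$$\frac{(t\coth t)'}t=\sum_{j\ge1}\frac{4\pi^2j^2}{(t^2+\pi^2j^2)^2}.$$

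So the numbers $\int_{t_{k-1}}^{t_k}t|y|\,\mathrm dt$ are positive and strictly increasing in $k$. Their alternating sum, which is $\lambda I_1/2$, cannot vanish.

***Compact universal cover.*** Scale the cover to have diameter $\pi$, and put $z=\sin^2(t/2)$. Up to a constant, $\omega\,\mathrm dt=z^a(1-z)^b\,\mathrm dz$ with $a,b\ge0$. For some integer $p\ge1$, the function $\varphi$ is proportional to the Jacobi polynomial $P_p^{(a,b)}(\cos t)$, and $\lambda=\lambda_p$, where $\lambda_k=k(k+a+b+1)$. We have

$$t^2=4\arcsin^2\sqrt z=\sum_{k\ge1}\gamma_kz^k,\qquad\gamma_k>0,$$

uniformly on $[0,\pi]$. Since $I_0=0$, it follows that

$$-I_1=\sum_{k\ge1}\gamma_kM_k,\qquad M_k=\int_0^rz^k\varphi\,\omega\,\mathrm dt .$$

If $r=\pi$, Rodrigues' formula shows that $M_k$ vanishes for $k<p$ and has sign $(-1)^p$ for $k\ge p$. So $I_1\neq0$.

Now let $r<\pi$. Then $\varphi'(r)=0$, and therefore $\varphi(r)\ne0$. Differentiating in $t$, we find

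$$\omega^{-1}\big(\omega\,(z^k)'\big)'=k(k+a)z^{k-1}-\lambda_kz^k .$$

With $\zeta=z(r)$ and $C=\omega(r)z'(r)\varphi(r)\ne0$, Green's formula gives

$$k(k+a)M_{k-1}+(\lambda_p-\lambda_k)M_k=Ck\,\zeta^{k-1},\qquad k\ge1 .$$

In terms of $x_k=(k+1+a)M_k/(C\zeta^k)$, this reads

$$x_0=0,\qquad x_{k-1}+q_kx_k=1,\qquad q_k=\frac{(\lambda_p-\lambda_k)\,\zeta}{k(k+1+a)}.$$

Here $q_1>\dots>q_p=0$, and $q_k<0$ for $k>p$. Let $k_0<p$ be the number of indices with $q_k\ge1$. We claim that $x_k>0$ for all $k\geq1$.

- For $1\le k\le k_0$, use upward induction. If $0\le x_{k-1}<1$, then $0<x_k\le1/q_k$, and $1/q_k<1$ when $k<k_0$.
- For $k_0\le k\le p-1$, use downward induction from $x_{p-1}=1$. If $k_0<k<p$ and $0<x_k\le1$, then $x_{k-1}=1-q_kx_k\in(0,1)$.
- For large $k$, the weight $z^k$ concentrates near $t=r$, so $M_k$ has the sign of $\varphi(r)$ and $x_k>0$. Downward induction with $x_{k-1}=1+|q_k|x_k$ then covers all $k\ge p$.

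So all the $M_k$, $k\ge1$, are nonzero with the same sign, and $I_1\ne0$. ∎

A.4. *Formulas on the circle and proof of Proposition 2.1.* On $\mathbb S^1$ we have $r_h=h/2$ and $c_h=\frac23r_h^3$. We identify functions and measures on $\mathbb S^1$ with periodic ones on $\mathbb R$. Let $\beta$ be the $1$-periodic function equal to $(x-\frac12)^2-\frac1{12}$ on $[0,1]$. For $\mu\in\mathscr P(\mathbb S^1)$, set

$$G(x)=\frac12\int\beta(x-y)\,\mathrm d\mu(y).$$

This is the unique periodic solution of $G''=1-\mu$ with mean zero. It is Lipschitz, and $G-x^2/2$ is concave. Let $P$ be the primitive of $G$ with mean zero. For $0<s\le\frac12$, define

$$L_s(x)=G(x+s)+G(x-s)-\frac{P(x+s)-P(x-s)}{s}.$$

The second derivative of $t\mapsto(s^2-t^2)_+$ is $2s(\delta_s+\delta_{-s})-2\cdot\mathbb 1_{[-s,s]}$. Hence $K_s\mu=\frac43s^3-2sL_s$. With $r=h/2$, formula (2.1) becomes

$$F_h(\mu,x)-c_h=\max_{0\le s\le1/2}\Big\{2sL_s(x)-\tfrac23(s-r)^2(2s+r)\Big\},\tag{A.3}$$

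where the expression in braces is $-\frac23r^3$ at $s=0$. Consequently, if $s_h(\mu)=s_h(\mu_0)$ and $x\in\mathrm{Supp}(\mu)$, then

$$L_r(x)\le0,\qquad\text{and}\qquad L_s(x)\ge\tfrac23(s-r)^2\ \text{ for some }s\in(0,\tfrac12].\tag{A.4}$$

For $h=1$, the radius $s=\frac12$ is always a maximiser, so

$$F_1(\mu,x)-c_1=2G(x+\tfrac12).\tag{A.5}$$

*Proof of Proposition 2.1.* The measure is $1/M$-periodic and $h$ is a multiple of $1/M$. Every half-open arc of length $h$ therefore has mass $h$, and $r$ is a maximiser in (A.3). Here

$$G(x)=\frac{\beta(Mx)+\beta(Mx-b)}{4M^2}.$$

Both $G$ and $P$ are $1/M$-periodic, and $r\equiv\frac1{2M}$ modulo $\frac1M$. So $F_h(\mu,x)-c_h=4r\,G(x+\frac1{2M})$. At a point of the support, this equals

$$\frac r{M^2}\big(\beta(\tfrac12)+\beta(\tfrac12\pm b)\big)=\frac r{M^2}\big(b^2-\tfrac16\big)=0.\qquad∎$$

A.5. *A consequence of Roth's theorem.* We use the form of the theorem of Roth (1953) due to Varnavides (1959). For every $\theta>0$ there is $c(\theta)>0$ such that, for large $N$, every subset of $\{1,\dots,N\}$ with at least $\theta N$ elements contains at least $c(\theta)N^2$ progressions $a-j,\,a,\,a+j$ with $j\ge1$.

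For a function $u$ such that $u-x^2/2$ is concave, write

$$[u](x)=\max\{|u(x)|^{1/2},\ |u'(x-)|,\ |u'(x+)|\}.$$

This function is upper semicontinuous. Let $\mathcal U$ be the set of such functions $u$ on $\mathbb R$ that satisfy $[u](x)\le1+|x|/4$ for all $x$. By Ascoli's theorem, $\mathcal U$ is compact and metrisable for locally uniform convergence.

To $u\in\mathcal U$ we attach the support $S(u)$ of the nonnegative measure $1-u''$. If $v_k\to v$ in $\mathcal U$, then $v_k''\to v''$ as distributions. Every point of $S(v)$ is therefore a limit of points of $S(v_k)$.

LEMMA A.2. *There is $\varepsilon\in(0,\frac18)$ with the following property. Let $N\ge1/\varepsilon$, and let $(u_i)_{i\in\mathbb Z/N\mathbb Z}$ be elements of $\mathcal U$ with $\max_i[u_i](0)=1$. Assume that, for every $a$, every integer $j\in[\varepsilon N,N/2]$ and every $x\in S(u_a)$,*

$$u_{a+j}(x)+u_{a-j}(x)\le\varepsilon,\tag{A.6}$$

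$$u_{a+j}(x+t)+u_{a-j}(x-t)\ge\tfrac23t^2-\varepsilon\quad\text{for some }t\in\mathbb R.\tag{A.7}$$

*Then*

$$\int_{-1/\varepsilon}^{1/\varepsilon}\Big|\frac1N\sum_iu_i(x)\Big|\,\mathrm dx\ge\varepsilon .$$

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, and hence $N\to\infty$. We pass to subsequences without changing the notation. We may assume that the measures $\frac1N\sum_i\delta_{u_i}$ converge weakly to a probability measure $\pi$ on $\mathcal U$.

*Step 1: every $u\in\mathrm{Supp}(\pi)$ is nonpositive.* Let $V$ be an open neighbourhood of $u$. The proportion of indices $i$ with $u_i\in V$ is eventually at least $\pi(V)/2>0$. At most $\varepsilon N^2$ progressions in $\{1,\dots,N\}$ have difference less than $\varepsilon N$. By Varnavides' theorem, there are eventually $a$ and $j\in[\varepsilon N,N/2]$ with $u_{a-j},u_a,u_{a+j}\in V$.

Shrinking $V$, we obtain a sequence of such triples whose three members converge to $u$. Passing to the limit in (A.6) gives $u\le0$ on $S(u)$.

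On each component of the complement of $S(u)$, we have $u''=1$. No such component is unbounded, because $|u(x)|\le(1+|x|/4)^2$. By convexity on each component, $u\le0$ everywhere.

*Step 2: $\pi$ is the Dirac mass at the zero function.* The averages $\frac1N\sum_iu_i$ converge pointwise to $\int u\,\mathrm d\pi(u)$, and they are locally uniformly bounded. Since the conclusion of the lemma fails along the sequence, this continuous limit vanishes identically. The claim now follows from Step 1.

*Step 3: the largest function also tends to zero.* Choose $i$ with $[u_i](0)=1$. We may assume that $u_i\to u$ in $\mathcal U$. By Step 2, only $o(N)$ of the functions lie outside any given neighbourhood of $0$. The maps $j\mapsto i-j$ and $j\mapsto i-2j$ are injective on the integers of $[N/8,N/4]$. So we can choose $j$ in this range such that $u_{i-j}\to0$ and $u_{i-2j}\to0$.

We apply the hypotheses with $a=i-j$. Since $S(0)=\mathbb R$, every $x\in\mathbb R$ is a limit of points of $S(u_a)$. Then (A.6) gives $u\le0$ everywhere.

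In (A.7), the numbers $t$ stay bounded, because the left-hand side is at most $2(1+(|x|+|t|)/4)^2$ and $\frac18<\frac23$. In the limit, for every $x$ there is $t$ with $u(x+t)\ge\frac23t^2$. As $u\le0$, this forces $t=0$ and $u(x)=0$.

Thus $u_i\to0$ locally uniformly. By concavity of $u_i-x^2/2$, also $u_i'(0\pm)\to0$. This contradicts $[u_i](0)=1$. ∎

A.6. *Proof of Theorem 2.3.* Suppose that, along a sequence $J\to\infty$, there is an impostor $\mu=\mu_J$ for $\{1/J,\dots,1\}$. All limits below are taken along this sequence, and norms are taken on $\mathbb R/\mathbb Z$. Put $N=2J$ and $S=\mathrm{Supp}(\mu)$, and let $G,P,L_s$ be as in Section A.4. By (A.4) and (A.5),

$$L_{j/N}\le0\ \text{ on }S\quad(1\le j\le J),\qquad G=0\ \text{ on }S+\tfrac12.\tag{A.8}$$

For a function $f$, let $\bar f(x)=\frac1N\sum_{i=0}^{N-1}f(x+i/N)$. This is the orthogonal projection onto the $1/N$-periodic functions. Define

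$$\ell(x)=\max_i\,[G](x+i/N),\qquad\Lambda=\int_0^1\ell^2(x)\,\mathrm dx .$$

Then $\|G'\|_2^2\le\Lambda$, and $\Lambda>0$ because $\mu\ne\mu_0$. We will prove the two incompatible estimates

$$\|\bar G\|_1+\|P\|_\infty=o(\Lambda),\tag{A.9}$$

$$\Lambda\le40\,\varepsilon^{-2}\big(\|\bar G\|_1+\|P\|_\infty\big)\quad\text{for large }J,\tag{A.10}$$

where $\varepsilon$ is the constant of Lemma A.2.

*Step 1: $\mu_J\to\mu_0$.* Let $\nu$ be a limit point. Each point of its support is a limit of points of the supports of the corresponding $\mu_J$. By joint continuity, $F_h(\nu,\cdot)=c_h$ on $\mathrm{Supp}(\nu)$ for every $h\in(0,1]$. Differentiating in $h$ gives $\nu(\overline{\mathrm B}(x,s))=2s$ for $x\in\mathrm{Supp}(\nu)$ and $s\le\frac12$. So $\nu$ has a bounded density. By Lebesgue's differentiation theorem, this density equals $1$ almost everywhere on the support. Hence $\nu=\mu_0$.

It follows that $\|G\|_\infty\to0$, and that the length $g$ of the longest gap of $S$ tends to $0$. Concavity of $G-x^2/2$ gives $|G'(x\pm)|\le2\|G\|_\infty^{1/2}$, so $\sup\ell\to0$. Finally, $G$ vanishes on $S+\frac12$, and Poincaré's inequality on each gap of this set gives

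$$\|G\|_2\le g\|G'\|_2=o(\sqrt\Lambda).\tag{A.11}$$

*Step 2: proof of* (A.9). Set

$$Q=-\frac1N\Big(\sum_{j=1}^{J-1}L_{j/N}+\frac12L_{1/2}\Big).$$

This function is Lipschitz, has mean zero, and is nonnegative on $S$ by (A.8). Expanding the definition,

$$Q=A-\bar G+\frac GN,\qquad A(x)=\sum_{j=1}^{J-1}\frac{P(x+j/N)-P(x-j/N)}{j}.$$

For $k\ne0$, the Fourier coefficients of $A$ are

$$\hat A(k)=\frac{\sigma_N(k)}{\pi k}\,\hat G(k),\qquad\sigma_N(k)=\sum_{j=1}^{J-1}\frac{\sin(2\pi kj/N)}j .$$

The partial sums of $\sum_j\sin(j\theta)/j$ are bounded by an absolute constant. Therefore $\|A'\|_2\le C\|G\|_2=o(\sqrt\Lambda)$, by (A.11).

Since $G''=1-\mu$, every periodic Lipschitz function $f$ satisfies

$$\int f\,\mathrm d\mu-\int_0^1f=\int_0^1f'G'.\tag{A.12}$$

Taking $f=Q$ gives

$$0\le\int Q\,\mathrm d\mu=\int_0^1A'G'-\|\bar G'\|_2^2+\frac{\|G'\|_2^2}N .$$

Hence $\|\bar G'\|_2^2=o(\Lambda)$, and then $\|Q'\|_2=o(\sqrt\Lambda)$. Next take $f=\max(-Q,0)$, which vanishes on $S$. Since $Q$ has mean zero, (A.12) gives

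$$\|Q\|_1=2\int_0^1f\le2\|Q'\|_2\|G'\|_2=o(\Lambda).\tag{A.13}$$

We have $\sigma_N(k)=0$ when $N$ divides $k$. So $\bar A=0$ and $\bar Q=-(1-1/N)\bar G$. By (A.13), $\|\bar G\|_1=o(\Lambda)$.

Now fix $k\ge1$. For $N>k$,

$$\hat Q(k)=\Big(\frac{\sigma_N(k)}{\pi k}+\frac1N\Big)\hat G(k),\qquad\sigma_N(k)\to\int_0^{\pi k}\frac{\sin t}t\,\mathrm dt>0 .$$

By (A.13), $\hat G(k)=o(\Lambda)$. Thus every Fourier coefficient of $P/\Lambda$ tends to $0$. Moreover, $|G|\le\ell^2$ and $\ell$ is $1/N$-periodic, so

$$|P(x)-P(y)|\le(|x-y|+1/N)\,\Lambda .$$

Consequently $P/\Lambda$ is uniformly within $\eta_m+1/N$ of its Fejér mean of order $m$, where $\eta_m$ depends only on $m$ and tends to $0$. Letting $J\to\infty$ and then $m\to\infty$ gives $\|P\|_\infty=o(\Lambda)$. This proves (A.9).

*Step 3: a local lower bound.* Let $Y$ be the set of points $y\in\mathbb R$ such that

$$\ell(y)^2>4\varepsilon^{-2}\|P\|_\infty\qquad\text{and}\qquad\ell(z)\le\ell(y)+|z-y|/4\ \text{ for all }z\in\mathbb R .$$

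Fix $y\in Y$, put $\rho=\ell(y)$, and define

$$u_i(z)=\rho^{-2}G(y+i/N+\rho z),\qquad i\in\mathbb Z/N\mathbb Z .$$

These functions belong to $\mathcal U$, and $\max_i[u_i](0)=1$. We check (A.6) and (A.7).

Let $z\in S(u_a)$, which means that $x=y+a/N+\rho z$ lies in $S$. Let $r=j/N\in[\varepsilon,\frac12]$. The parameter $h=2r=j/J$ belongs to the grid, so (A.4) applies. Its first inequality gives

$$u_{a+j}(z)+u_{a-j}(z)=\frac{G(x+r)+G(x-r)}{\rho^2}\le\frac{2\|P\|_\infty}{\varepsilon\rho^2}\le\varepsilon .$$

Let $s$ be as in its second inequality. Then $\frac23(s-r)^2\le L_s(x)\le4\|G\|_\infty$. So $s\ge\varepsilon/2$ for large $J$, uniformly in $y,a,j,z$. With $t=(s-r)/\rho$,

$$u_{a+j}(z+t)+u_{a-j}(z-t)=\frac{G(x+s)+G(x-s)}{\rho^2}\ge\frac23t^2-\frac{4\|P\|_\infty}{\varepsilon\rho^2}\ge\frac23t^2-\varepsilon .$$

Lemma A.2 now yields

$$\int_{W_y}|\bar G|\ge\varepsilon\,\ell(y)^3,\qquad W_y=\big[y-\ell(y)/\varepsilon,\ y+\ell(y)/\varepsilon\big].\tag{A.14}$$

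*Step 4: proof of* (A.10). For large $J$, the intervals $W_y$ have length less than $1$, and we regard them as arcs of $\mathbb S^1$. By Vitali's covering lemma, there is a countable disjoint subfamily $(W_{y_k})$ with the following property. Each $W_y$ is contained in the fivefold concentric enlargement of some $W_{y_k}$ with $\ell(y)\le2\ell(y_k)$.

Let $x$ satisfy $\ell(x)^2>4\varepsilon^{-2}\|P\|_\infty$. Since $\ell$ is bounded and upper semicontinuous, the function $y\mapsto\ell(y)-|y-x|/4$ attains its maximum on $\mathbb R$ at some point $y$. Then $\ell(x)\le\ell(y)$ and $|x-y|\le4\ell(y)$. By the triangle inequality, $y\in Y$. So $x\in W_y$, and $x$ lies in the enlargement of some $W_{y_k}$ with $\ell(x)\le2\ell(y_k)$.

Integrating over $x$ and using (A.14),

$$\Lambda\le\frac{4\|P\|_\infty}{\varepsilon^2}+\sum_k4\ell(y_k)^2\cdot\frac{10\,\ell(y_k)}\varepsilon\le\frac{4\|P\|_\infty}{\varepsilon^2}+\frac{40\|\bar G\|_1}{\varepsilon^2}.$$

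This proves (A.10), which contradicts (A.9). ∎

A.7. *Proofs for Section 3.*

*Proof of Corollary 3.1.* We use Brécheteau (2025, Theorem 3.1, (3.18)). It states that, for fixed $h$, fixed level and $c'>0$, the power of either single-parameter test tends to $1$ uniformly over $\{\mu:\mathcal W_1(s_h(\mu),s_h(\mu_0))>c'\}$.

Let $\mathscr C\subset\mathscr P(\mathscr X)$ be compact, and suppose that it contains neither $\mu_0$ nor an impostor for $H$. The continuous function $\mu\mapsto\max_{h\in H}\mathcal W_1(s_h(\mu),s_h(\mu_0))$ is then bounded below on $\mathscr C$ by a positive constant. So the power tends to $1$ uniformly over $\mathscr C$. The three items correspond to

$$\{\mu:\mathcal W_2(\mu,\mu_0)\ge c\},\qquad\{\mu\},\qquad\{(1-\eta)\mu+\eta\mu_0:\mathcal W_2(\mu,\mu_0)\ge c\}.$$

The first set contains no impostor by Theorem 2.3, and the other two contain none by Theorem 2.2. ∎

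*Proof of Proposition 3.1.* Fix $h\in H$, and write $r=r_h$ and $K=K_r$. We have $\mathbf T^{\rm hom}_{n,h}=\int|\mathrm d_{\hat{\boldsymbol\mu}_n,h}-\mathrm d_h|\,\mathrm d\hat{\boldsymbol\mu}_n$. Hence

$$h\,\mathrm d_h\,\mathbf T^{\rm hom}_{n,h}\le\int|F_h(\hat{\boldsymbol\mu}_n,\cdot)-c_h|\,\mathrm d\hat{\boldsymbol\mu}_n\le2h\mathscr D\,\mathbf T^{\rm hom}_{n,h}.\tag{A.15}$$

We first bound the critical value from below. Under $\mu_0$, write

$$F_h(\hat{\boldsymbol\mu}_n,x)-c_h=-K(\hat{\boldsymbol\mu}_n-\mu_0)(x)+R_n(x).$$

Let $s(x)$ be a maximiser in (2.1). The maximised expression is concave in $s^2$, so

$$0\le R_n(x)\le|h-\hat{\boldsymbol\mu}_n(\mathrm B(x,r))|\,|s(x)^2-r^2| .$$

The integral of the first factor against $\hat{\boldsymbol\mu}_n$ has expectation $O(n^{-1/2})$. The second factor tends to $0$ uniformly in $x$, almost surely. This follows from compactness, because $\hat{\boldsymbol\mu}_n\to\mu_0$ and $r$ is the unique maximiser for $\mu_0$. Therefore $\int R_n\,\mathrm d\hat{\boldsymbol\mu}_n=o_{\mathbb P}(n^{-1/2})$.

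With $\psi$ and $\tau$ from Lemma A.1,

$$-\int\psi\,K(\hat{\boldsymbol\mu}_n-\mu_0)\,\mathrm d\hat{\boldsymbol\mu}_n=\tau\int\psi\,\mathrm d\hat{\boldsymbol\mu}_n-\iint\psi(x)K(x,y)\,\mathrm d(\hat{\boldsymbol\mu}_n-\mu_0)^{\otimes2}(x,y).$$

The last term is a degenerate V-statistic with bounded kernel, so it is $O_{\mathbb P}(1/n)$. Thus $\sqrt n\int\psi\,(F_h(\hat{\boldsymbol\mu}_n,\cdot)-c_h)\,\mathrm d\hat{\boldsymbol\mu}_n$ converges in law to $\mathcal N(0,\tau^2)$. By (A.15), its absolute value is at most a constant times $\sqrt n\,\mathbf T^{\rm hom}_{n,h}$. So there is $\theta>0$ such that, for large $n$, all $|H|$ critical values are at least $\theta/\sqrt n$.

Now sample from the impostor $\mu$. Let $w$ be the vector of its weights and $\hat w$ the vector of empirical frequencies. By (2.1) and (2.2),

$$|F_h(\hat{\boldsymbol\mu}_n,\cdot)-c_h|\le\mathscr D^2\|\hat w-w\|_1\quad\text{on }\mathrm{Supp}(\mu).$$

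By (A.15), $\max_{h\in H}\mathbf T^{\rm hom}_{n,h}\le C\|\hat w-w\|_1$ for some constant $C$. The multinomial central limit theorem shows that the event $C\|\hat w-w\|_1<\theta/\sqrt n$ has a probability bounded away from $0$ for large $n$. On this event the test accepts. The last assertion follows from Theorem 2.1 and Proposition 2.1. ∎
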